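# Sample Size Thresholds for the Exact Likelihood of the Fractional Exponential Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a Gaussian time series must be for the fractional exponential (FEXP) model of order $m\ge1$ to have a proper posterior distribution. We use the exact likelihood, flat priors on the mean and the short memory coefficients, and any proper prior on $[0,1/2)$ for the memory parameter. With $n\ge 2$ observations, the posterior is improper for every series if $n\le 2m+1$, and proper for almost every series if $n>5m/2+1$. Between these thresholds, each alternative holds on a nonempty open set of series. Above the upper threshold we find exactly which posterior moments of the coefficient vector are finite for almost every series, and we show that there is no series for which all are finite. Finally, the exact maximum likelihood estimate exists for almost every series if $n\ge 2m+3$, whereas the likelihood is unbounded on a nonempty open set of series if $n\le 2m-1$.

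**Keywords:** exact Gaussian likelihood; FEXP; long-range dependence; maximum likelihood threshold; posterior propriety; Toeplitz matrix

## 1 Introduction

The fractional exponential model is a standard way of separating long memory from short-run dynamics. It multiplies the exponential model of Bloomfield (1973) by a fractional differencing factor (Beran 1993), giving the spectral density

$$f(\lambda)=|1-e^{-i\lambda}|^{-2d}\exp\{b_0+g_b(\lambda)\},\qquad g_b(\lambda)=\sum_{k=1}^m b_k\cos(k\lambda).\tag{1}$$

One attraction is that $b=(b_1,\dots,b_m)$ is unconstrained, since every $b\in\mathbb R^m$ defines a stationary process. It follows that maximizing or integrating the likelihood involves its behavior as $|b|\to\infty$.

Holan, McElroy and Chakraborty (2009) fit (1) with the exact Gaussian likelihood and an unknown mean. They want priors that carry little information, and they keep those priors proper in order to guarantee a proper posterior. We ask when this precaution is needed. How many observations does the exact likelihood require before it controls the coefficients without help from a prior?

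The existing theory of likelihood inference for (1) concerns large samples. Lieberman et al. (2012) treat exact maximum likelihood in parametric long memory models, and Narukawa and Matsuda (2011) study a likelihood-based FEXP estimator of growing order. Rousseau et al. (2012) and Kruijer and Rousseau (2013) obtain posterior convergence rates under proper FEXP priors. Propriety under improper priors has been studied for spatial Gaussian models (Berger et al. 2001; Muré 2021), and sample size thresholds for maximum likelihood have been studied for graphical and matrix normal models (Buhl 1993; Derksen and Makam 2021). We know of no corresponding results for the exact FEXP likelihood, even when $d=0$.

The closest earlier work is on the existence of maximum likelihood estimates of Toeplitz covariance matrices (Dégerine 1987; Fuhrmann and Miller 1988). Fuhrmann and Miller show that the likelihood is unbounded when the data lie in the range of a singular member of the covariance class. For (1), the singular limits have at most $m$ spectral lines, apart from one at frequency zero. A mean plus $m/2$ sinusoids has $3m/2+1$ parameters, so this mechanism suggests a threshold near $n=3m/2$.

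The true thresholds are larger, and they differ from each other. Maximum likelihood needs about $2m$ observations, and almost sure propriety needs about $5m/2$. The reason is that the peaks of (1) narrow only at rate $|b|^{-1/2}$, while their heights can be adjusted separately. A sufficiently tall peak accounts for a sinusoid whose amplitudes drift linearly in time. Such a sinusoid has five parameters, yet its peak uses only two FEXP coefficients.

Section 2 reduces the likelihood to prediction variances. Section 3 states the results on propriety and moments, and Section 4 treats maximum likelihood and Markov chain Monte Carlo (MCMC). Section 5 gives examples and Section 6 lists what remains open. The proofs are in the appendices.

## 2 The FEXP Model with Flat Priors

### 2.1 Priors and Posteriors

Fix $m\ge1$ and $n\ge2$. Let $\Sigma_n(f)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\lambda)e^{i(j-k)\lambda}\,\mathrm d\lambda$. The series $x=(x_1,\dots,x_n)$ has the $\mathcal N(\mu\underline 1,\Sigma_n(f))$ density, written $p(x\mid\mu,b_0,b,d)$.

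We give $(\mu,b_0,b)$ Lebesgue measure and $d$ an arbitrary probability distribution $\Pi$ on $[0,1/2)$. The posterior is proper when

$$Z(x)=\int p(x\mid\mu,b_0,b,d)\,\mathrm d\mu\,\mathrm db_0\,\mathrm db\,\mathrm d\Pi(d)<\infty .\tag{2}$$

This condition also governs nearly flat proper priors. Give $\mu,b_0,\dots,b_m$ independent $\mathcal N(0,\sigma^2)$ priors and let $\sigma\to\infty$. By monotone convergence, the posterior converges in total variation if $Z(x)<\infty$. Otherwise its mass leaves every bounded set.

"Almost every" refers to Lebesgue measure. Under any Gaussian law with nonsingular covariance, a null set of series has probability zero and a nonempty open set has positive probability.

### 2.2 Likelihood Calculations

Put $N=n-1$, and let $y=(y_0,\dots,y_{N-1})$ be the vector of first differences of $x$. Write $f_0$ for (1) with $b_0=0$, and define

$$w(\lambda)=|1-e^{-i\lambda}|^{2-2d},\qquad h=we^{g_b},\qquad q=y^\top\Sigma_N(h)^{-1}y .$$

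These quantities extend continuously to $d=1/2$. Integrating out $\mu$ gives the density of $y$, whose spectral density is $e^{b_0}h$. Integrating out $b_0$ then gives a constant multiple of

$$L(b,d)=|\Sigma_N(h)|^{-1/2}q^{-N/2}.\tag{3}$$

Constant series have $Z(x)=\infty$, so we take $y\neq0$.

Next let $\iota=\underline1^\top\Sigma_n(f_0)^{-1}\underline1$. Under $f_0$, the conditional variance of $x_1$ given $y$ is $1/\iota$, so $|\Sigma_n(f_0)|=|\Sigma_N(h)|/\iota$. Maximizing the likelihood over $\mu$ and $b_0$ therefore gives a constant multiple of

$$L^*(b,d)=|\Sigma_n(f_0)|^{-1/2}q^{-n/2}=L(b,d)\,(\iota/q)^{1/2}.\tag{4}$$

For a complex polynomial $F(z)=\sum_tF_tz^t$, put $\|F\|^2=(2\pi)^{-1}\int|F(e^{i\lambda})|^2h(\lambda)\,\mathrm d\lambda$. If $\deg F<N$, put $y(F)=\sum_ty_tF_t$. Let $\Phi_k$ be the monic polynomial of degree $k$ with least norm. Then $v_k=\|\Phi_k\|^2$ is the variance of the prediction error based on $k$ past values.

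We use the following standard facts (Simon 2005, chap. 1). The $\Phi_k$ are real and orthogonal. Their zeros lie in the unit disc, so their coefficients are bounded uniformly in $(b,d)$. Also $v_k=v_{k-1}(1-\phi_k^2)$, where $\phi_k$ is the $k$th partial autocorrelation, and

$$|\Sigma_N(h)|=\prod_{k=0}^{N-1}v_k,\qquad q=\sum_{k=0}^{N-1}\frac{y(\Phi_k)^2}{v_k}=\max_{\deg F<N}\frac{|y(F)|^2}{\|F\|^2}.\tag{5}$$

Define

$$\Lambda_s(b,d)=\prod_{k=0}^{s-1}\Big(\frac{v_{s-1}}{v_k}\Big)^{1/2}=\prod_{k=1}^{s-1}(1-\phi_k^2)^{k/2},\tag{6}$$

which is nonincreasing in $s$. We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on $n$, $m$ and the series but not on $(b,d)$. We write $A\asymp B$ if also $B\lesssim A$. With $y^\circ=(0,\dots,0,1)$, formula (5) gives

$$L\gtrsim\Lambda_N\ \text{ for every }y,\qquad L=\Lambda_N\ \text{ at }y^\circ,\qquad L\lesssim\Lambda_N\ \text{ for }y\text{ near }y^\circ.\tag{7}$$

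The last statement holds because, near $y^\circ$, we have $y(\Phi_{N-1})\ge1/2$ for all $(b,d)$.

## 3 Posterior Properties

**Theorem 1.** *Let $m\ge1$ and $n\ge2$, and let $\Pi$ be any probability distribution on $[0,1/2)$.*

*(a) If $n\le2m+1$, the posterior is improper for every $x$.*

*(b) If $2m+1<n\le5m/2+1$, it is proper on a nonempty open set of series and improper on another.*

*(c) If $n>5m/2+1$, it is proper for almost every $x$.*

To describe the tails, define

$$K=\lfloor m/2\rfloor,\qquad S(s)=\sum_{j=0}^{s-1}\lfloor j/m\rfloor,\qquad r=\begin{cases}N-K+1,&\text{if $m$ is even and $N-K$ is odd},\\ N-K,&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $n>5m/2+1$. Then $\kappa=S(r)/2-K-1$ is positive, and the following hold.*

*(a) For almost every $x$, $\mathbb E(|b|^\alpha\mid x)<\infty$ for all $0\le\alpha<\kappa$.*

*(b) On a nonempty open set of series, $\mathbb E(|b|^\kappa\mid x)=\infty$ whenever the posterior is proper.*

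*(c) For every series with a proper posterior, the moment of $|b|$ of order $S(n)/2-K-1$ is infinite.*

For fixed $m$, the orders in (b) and (c) are both asymptotic to $n^2/(4m)$.

**Remark 1.** The Whittle likelihood behaves differently. It is a product over $\lfloor(n-1)/2\rfloor$ Fourier frequencies $\lambda_j$. When the periodogram ordinates are positive, the $j$th factor is at most a constant times $\exp\{-|\log f(\lambda_j)|\}$. The flat prior on $(b_0,b)$ therefore gives a proper posterior, with exponential tails, as soon as there are $m+1$ frequencies, that is, $n\ge2m+3$. For $m\ge4$ the exact likelihood needs more observations than its approximation.

**Remark 2.** The proofs also apply with $w=1$ and $y=x$. Hence Theorem 1 holds for Bloomfield's model with known mean, with thresholds $2m$ and $5m/2$.

## 4 Estimation

### 4.1 Maximum Likelihood

**Theorem 3.** *Let $m\ge 1$ and $n\ge 2$, and consider the exact likelihood over $(\mu,b_0,b,d)\in\mathbb R^{m+2}\times[0,1/2)$.*

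*(a) Suppose that $r\ge m$, and put $\omega=\{n-r-S(r)\}/2$. For almost every $x$ and all large $|b|$, uniformly in $d$,*

$$L^*(b,d)\lesssim|b|^{\omega}(\log|b|)^{C},$$

*where $C$ depends only on $n$ and $m$. On a nonempty open set of series, $\limsup_{|b|\to\infty}|b|^{-\omega}L^*(b,0)>0$.*

*(b) The likelihood attains its maximum for almost every $x$ if $r\ge m$ and $\omega<0$. In particular it does so if $n\ge2m+3$.*

*(c) The likelihood is unbounded on a nonempty open set of series if $r\ge m$ and $\omega>0$. The same holds whenever $n\le2m-1$.*

**Remark 3.** Among the three remaining sample sizes $2m$, $2m+1$ and $2m+2$, exactly one has $\omega=0$. It is $2m+1$ for odd $m$, $2m$ for $m\equiv0\pmod 4$, and $2m+2$ for $m\equiv2\pmod4$. For that one value we do not decide whether the maximum is attained almost surely.

### 4.2 Fixed Dimensional MCMC

Holan et al. (2009, Section 2.3) give each $b_k$ a normal prior with its own inverse gamma variance, so that its marginal prior is a Student $t$ distribution. Their prior is normal for $\mu$ and uniform for $d$. In each sweep, their fixed order sampler updates each $b_k$ once by a Gaussian random walk proposal of fixed variance.

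**Proposition 1.** *For that prior and sampler, with any fixed $m\ge1$, any series and any starting point, there is a constant $C$ such that the total variation distance to the posterior after $t$ sweeps is at least $t^{-C}$ for all large $t$.*

Thus the sampler is never geometrically ergodic. That heavy tails obstruct geometric convergence of random walks is well known (Jarner and Tweedie 2003). The point here is that no sample size allows the exact likelihood to remove those tails.

## 5 Case Studies

### 5.1 Order Two with Six Observations

The case $m=2$, $n=6$ is the smallest instance of Theorem 1(b). Up to a constant, take $g_b(\lambda)=-\tau(\cos\lambda-\xi)^2$, with $\tau$ large and $|\xi|<1$. After rescaling, $v_0,\dots,v_4$ have orders $\tau,\tau,1,1,\tau^{-1}$. The last prediction error is close to

$$y\big((z^2-2\xi z+1)^2\big)=4y_2\xi^2-4(y_1+y_3)\xi+y_0+2y_2+y_4 .$$

Suppose that this expression has a simple root in $(-1,1)$. For $\xi$ within $\tau^{-1/2}$ of the root, $L$ has order $\tau^{-1/2}$. Since $\mathrm db\asymp\tau\,\mathrm d\tau\,\mathrm d\xi$, the integral of $L$ diverges. Lemma B.1 makes this calculation rigorous.

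For example, the posterior is improper for every series near $(0,0,1,1,1,1)$. The proof of Theorem 1(b) shows that it is proper for every series near $(0,0,0,0,0,1)$.

### 5.2 Order Three with Six Observations

For $m=3$ and $n=6$, the singular limits of the model fit only a five-parameter family of series. The family

$$x_t=\mu+a_1\cos(\lambda t)+a_2\sin(\lambda t)+(a_3+a_4t)(-1)^t$$

has six parameters and contains an open set. Make the peak at frequency $\pi$ taller than those at $\pm\lambda$ by a factor $\tau$. The six prediction variances then have orders $\tau,1,1,1,\tau^{-1},\tau^{-1}$, while the quadratic form stays bounded. The likelihood grows like $\tau^{1/2}$, in agreement with $\omega=1/2$.

### 5.3 Longer Series

For $n=300$ and $m=6$, the sample size and maximal order of the temperature analysis in Holan et al. (2009), Theorem 2 gives $\kappa=3573$. At that order a flat prior is almost surely safe, and the polynomial tails are very thin. With the same $n$, the maximum likelihood estimate exists almost surely for every $m\le148$. The flat prior posterior is almost surely proper only for $m\le119$.

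## 6 Discussion

For the exact FEXP likelihood, maximization and integration require different amounts of data. For $n$ between about $2m$ and $5m/2$, the maximum likelihood estimate exists almost surely, yet with positive probability the posterior under increasingly diffuse normal priors escapes to infinity.

Our results concern a fixed order. Averaging over orders still calls for proper priors, because flat priors leave Bayes factors undefined. The results also distinguish only between zero and positive probability. We do not know how likely impropriety is under a fixed data generating process when $m$ and $n$ grow with $2<n/m<5/2$. That question and the case $\omega=0$ of Remark 3 remain open.

## References

Alberti, G., Ambrosio, L., and Cannarsa, P. (1992). "On the singularities of convex functions." *Manuscripta Mathematica*, 76: 421–435.

Barthelmé, S. and Usevich, K. (2021). "Spectral properties of kernel matrices in the flat limit." *SIAM Journal on Matrix Analysis and Applications*, 42: 17–57.

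Beran, J. (1993). "Fitting long-memory models by generalized linear regression." *Biometrika*, 80: 817–822.

Berger, J. O., De Oliveira, V., and Sansó, B. (2001). "Objective Bayesian analysis of spatially correlated data." *Journal of the American Statistical Association*, 96: 1361–1374.

Bloomfield, P. (1973). "An exponential model for the spectrum of a scalar time series." *Biometrika*, 60: 217–226.

Buhl, S. L. (1993). "On the existence of maximum likelihood estimators for graphical Gaussian models." *Scandinavian Journal of Statistics*, 20: 263–270.

Dégerine, S. (1987). "Maximum likelihood estimation of autocovariance matrices from replicated short time series." *Journal of Time Series Analysis*, 8: 135–146.

Derksen, H. and Makam, V. (2021). "Maximum likelihood estimation for matrix normal models via quiver representations." *SIAM Journal on Applied Algebra and Geometry*, 5: 338–365.

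Fuhrmann, D. R. and Miller, M. I. (1988). "On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices." *IEEE Transactions on Information Theory*, 34: 722–729.

Holan, S., McElroy, T., and Chakraborty, S. (2009). "A Bayesian approach to estimating the long memory parameter." *Bayesian Analysis*, 4: 159–190.

Jarner, S. F. and Tweedie, R. L. (2003). "Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains." *Bernoulli*, 9: 559–578.

Kruijer, W. and Rousseau, J. (2013). "Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors." *Electronic Journal of Statistics*, 7: 2947–2969.

Lieberman, O., Rosemarin, R., and Rousseau, J. (2012). "Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes." *Econometric Theory*, 28: 457–470.

Muré, J. (2021). "Propriety of the reference posterior distribution in Gaussian process modeling." *The Annals of Statistics*, 49: 2356–2377.

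Narukawa, M. and Matsuda, Y. (2011). "Broadband semi-parametric estimation of long-memory time series by fractional exponential models." *Journal of Time Series Analysis*, 32: 175–193.

Rousseau, J., Chopin, N., and Liseo, B. (2012). "Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process." *The Annals of Statistics*, 40: 964–995.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. Providence: American Mathematical Society.

## Appendix A - Upper Bounds

All polynomials here have degree at most $D=n+2m$, and $|F|_2$ is the Euclidean norm of the coefficients of $F$. We allow $d\in[0,1/2]$ and identify $\lambda$ with $e^{i\lambda}$. Put

$$T=|b|,\qquad G=\max g_b,\qquad\delta=(2D+3)\log T,\qquad E=\{\lambda:g_b(\lambda)\ge G-\delta\}.$$

We use one elementary fact repeatedly. Let $I$ be an arc of length $\ell\le1$, let $\zeta\in I$, and let $I'$ be a subarc of length $\ell/4$. After rescaling $I$ to unit length, equivalence of norms on polynomials of bounded degree gives

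$$\max_I|F|^2\asymp\ell^{-1}\int_{I'}|F|^2\asymp\sum_{l\ge0}\ell^{2l}|F^{(l)}(\zeta)|^2.\tag{A.1}$$

**Lemma A.1.** *For large $T$,*

$$\|F\|^2\gtrsim e^{G-\delta}|F|_2^2,\qquad\|F\|^2\lesssim\int_E|F|^2h,\qquad\|F'\|^2\lesssim T\delta\,\|F\|^2.$$

*Proof.* Every arc $I$ of length $\ell\le1$ has a subarc of length $\ell/4$ on which $w\gtrsim\max_Iw\gtrsim\ell^2$. Hence (A.1) gives

$$\int_I|F|^2w\gtrsim\ell^{2D+3}|F|_2^2,\qquad\int_I|F'|^2w\lesssim\ell^{-2}\int_I|F|^2w.\tag{A.2}$$

Take $I$ of length $1/T$, centered at a maximizer of $g_b$. Since $|g_b''|\lesssim T$, we have $g_b\ge G-1$ on $I$ for large $T$. Thus $\int_E|F|^2h\gtrsim e^{G-\delta}|F|_2^2$. The integral over the complement of $E$ is $\lesssim e^{G-\delta}|F|_2^2$. This proves the first two claims.

Since $G-g_b$ is nonnegative with second derivative $O(T)$, we have $|g_b'|^2\lesssim T(G-g_b)$. Divide the circle into equal arcs of length $\ell\asymp(T\delta)^{-1/2}$. On each arc that meets $E$, the oscillation of $g_b$ is bounded, so the second inequality of (A.2) holds with $h$ in place of $w$. Sum over these arcs and apply the second claim to $F'$. □

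Since $\Phi_k'/k$ is monic, the third claim implies

$$1-\phi_k^2=v_k/v_{k-1}\gtrsim(T\delta)^{-1}.\tag{A.3}$$

Let $c_j$ be the minimum of $\max_E|F|$ over monic polynomials of degree $j$. Then $c_j\le1$ and $c_{i+j}\le c_ic_j$. Multiplying $\Phi_k$ by a minimizer and applying Lemma A.1 gives the first of the bounds

$$v_{k+j}\lesssim c_j^2v_k,\qquad c_m^2\lesssim\delta/T.\tag{A.4}$$

For the second, the Fejér–Riesz theorem gives $G-g_b=a|U|^2$, with $U$ monic of degree $m$ and all its zeros in the closed unit disc. As $|U|\le2^m$ on the circle and $\max(G-g_b)\gtrsim T$, we have $a\gtrsim T$. Thus $|U|^2\lesssim\delta/T$ on $E$.

It follows from (6) and (A.4) that

$$\Lambda_s\lesssim\prod_{j=0}^{s-1}c_j\lesssim(\delta/T)^{S(s)/2}\prod_{j=0}^{s-1}c_{j\bmod m}.\tag{A.5}$$

The last product is small unless $g_b$ comes close to its maximum at many well separated frequencies. The next lemma bounds the volume of such $b$. It is a quantitative relative of bounds on the singular sets of convex functions (Alberti et al. 1992), the convex function here being $b\mapsto\max g_b$.

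**Lemma A.2.** *Let $\nu=m-K-1$. For $\varepsilon>0$, let $\Delta_\varepsilon(b)$ be the maximum of $|\det(\cos k\lambda_i)_{0\le i,k\le\nu}|$ over frequencies satisfying $g_b(\lambda_i)\ge\max g_b-\varepsilon$. Then, uniformly in $\varepsilon$ and $b_{\nu+1},\dots,b_m$,*

$$\int_{\mathbb R^\nu}\Delta_\varepsilon(b)^2\,\mathrm db_1\cdots\mathrm db_\nu\lesssim\varepsilon^\nu .$$

*Proof.* If $\nu=0$, then $\Delta_\varepsilon=1$. Otherwise fix $b_{\nu+1},\dots,b_m$, and write $\beta=(b_1,\dots,b_\nu)$ and $\chi(\lambda)=(\cos\lambda,\dots,\cos\nu\lambda)$.

For each $\beta$, choose maximizing frequencies $\lambda_0,\dots,\lambda_\nu$ measurably. The simplex with vertices $\chi(\lambda_i)$ has volume $\Delta_\varepsilon(\beta)/\nu!$. Define its *core* as the set of points whose barycentric coordinates are all at least $1/(2\nu+2)$. The core has $2^{-\nu}$ times the volume of the simplex. For $u\in[-1,1]^\nu$, let $A_u$ be the set of $\beta$ with $\Delta_\varepsilon(\beta)>0$ whose core contains $u$.

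Take $\beta,\tilde\beta\in A_u$, with corresponding functions $g,\tilde g$, and write $u=\sum_i\theta_i\chi(\lambda_i)=\sum_j\tilde\theta_j\chi(\tilde\lambda_j)$. For each $i$,

$$\begin{aligned}\tilde g(\lambda_i)&\le\sum_j\tilde\theta_j\tilde g(\tilde\lambda_j)+\varepsilon=\sum_j\tilde\theta_jg(\tilde\lambda_j)+(\tilde\beta-\beta)^\top u+\varepsilon\\&\le g(\lambda_i)+(\tilde\beta-\beta)^\top u+2\varepsilon.\end{aligned}$$

So the numbers $a_i=(\tilde\beta-\beta)^\top\{\chi(\lambda_i)-u\}$ are at most $2\varepsilon$. They also satisfy $\sum_i\theta_ia_i=0$, whence $|a_i|\le(4\nu+4)\varepsilon$.

The linear map $\tilde\beta-\beta\mapsto(a_i-a_0)_{i=1}^\nu$ has determinant $\pm\Delta_\varepsilon(\beta)$. Therefore $\operatorname{vol}(A_u)\lesssim\varepsilon^\nu/\Delta_\varepsilon(\beta)$ for every $\beta\in A_u$, and so $\int_{A_u}\Delta_\varepsilon\,\mathrm d\beta\lesssim\varepsilon^\nu$. Integrating over $u\in[-1,1]^\nu$ and exchanging the order of integration proves the lemma. □

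**Lemma A.3.** *(a) For $2m\le s\le D$ and large $R$, uniformly in $d$,*

$$\int_{R\le|b|\le2R}\Lambda_s\,\mathrm db\lesssim R^{K+1-S(s)/2}(\log R)^{\nu+S(s)/2}.$$

*(b) The integral $\int_{\mathbb R^m}\Lambda_{2m+1}\,\mathrm db$ is bounded uniformly in $d$.*

*Proof.* (a) Pick any $\lambda_0\in E$. Given $\lambda_0,\dots,\lambda_{i-1}$, the polynomial $\prod_{l<i}(z^2-2z\cos\lambda_l+1)$ is monic of degree $2i$. Hence some $\lambda_i\in E$ satisfies

$$\prod_{l<i}|2\cos\lambda_i-2\cos\lambda_l|\ge c_{2i}.$$

Multiply these inequalities for $1\le i\le\nu$, and note that $2\nu\le m-1$. Vandermonde's formula gives $\prod_{j<m}c_j\lesssim\Delta_\varepsilon(b)$, with $\varepsilon=(2D+3)\log(2R)$.

Since $s\ge2m$, each residue modulo $m$ occurs at least twice in (A.5). Thus $\Lambda_s\lesssim(\varepsilon/R)^{S(s)/2}\Delta_\varepsilon^2$. Apply Lemma A.2, and integrate the remaining $K+1$ coordinates over $[-2R,2R]$.

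(b) We have $S(2m+1)=m+2$. For odd $m$ the power of $R$ in (a) is $-1/2$, and we sum over dyadic $R$.

For even $m$ we change variables. The autocorrelations $\rho=(\rho_1,\dots,\rho_m)$ of $h$ form the gradient of the strictly convex function $b\mapsto\log\int h$, so $b\mapsto\rho$ is injective. Its Jacobian is the Gram determinant of $1,\cos\lambda,\dots,\cos m\lambda$ under the probability density proportional to $h$. A cosine polynomial with leading term $2\cos k\lambda$ is $z^{-k}$ times a monic polynomial of degree $2k$. Hence this determinant is at least $\prod_{k=1}^mv_{2k}/(4v_0)$.

By the Durbin–Levinson recursion, the map $(\phi_1,\dots,\phi_m)\mapsto\rho$ is triangular, with diagonal derivatives $v_{k-1}/v_0$. Consequently

$$\mathrm db\lesssim\prod_{k=1}^m\frac{v_k}{v_{2k}}\ \prod_{k=1}^m\frac{\mathrm d\phi_k}{1-\phi_k^2}.$$

In the first product, $(1-\phi_i^2)^{-1}$ occurs once for each $k\le m$ with $k<i\le2k$. There are at most $i/2$ such $k$. If $i>m$ there are at most $m/2\le(i-1)/2$, because $m$ is even. By (6) and (A.4),

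$$\Lambda_{2m+1}\prod_{k=1}^m\frac{v_k}{v_{2k}}\le\Big(\frac{v_{2m}}{v_m}\Big)^{1/2}\lesssim(\delta/T)^{1/2}.$$

By (A.3), the measure $\prod_k\mathrm d\phi_k/(1-\phi_k^2)$ gives mass $O\{(\log R)^m\}$ to the image of $\{R\le|b|\le2R\}$. Summing over dyadic $R$ completes the proof. □

We now bring in the data. Call a real monic polynomial $P$ *admissible* if its zeros lie on the unit circle and at most $m$ of them are distinct. Let $K_P\le K$ be the number of distinct conjugate pairs of nonreal zeros. For $s=\deg P<N$, put

$$V_P=\{y\in\mathbb R^N:\ y(z^tP)=0\text{ for }0\le t<N-s\}.$$

Let $\mathcal Y_0$ be the union of the $V_P$ over admissible $P$ with $s+K_P<N$. There are finitely many patterns of multiplicities. For each pattern, $y\in V_P$ is a smooth function of its first $s$ entries and the $K_P$ frequencies. Thus $\mathcal Y_0$ is a null set, and it contains $0$.

If $y\in V_P\setminus\mathcal Y_0$ with $P$ admissible, then

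$$N-s\le K_P\qquad\text{and}\qquad s\ge r.\tag{A.6}$$

The first statement is the definition of $\mathcal Y_0$, and it gives $s\ge N-K$. If $m$ is even and $s=N-K$, then $K_P=m/2$, so $P$ has no real zeros and $s$ is even. This proves the second statement.

**Lemma A.4.** *Let $y\notin\mathcal Y_0$. Every sequence of parameters $(b,d)$ with $T\to\infty$ has a subsequence along which, for some fixed $s$ with $\max(r,1)\le s\le N$,*

$$\liminf qv_{s-1}>0,\qquad\liminf T\delta\,v_N/v_{s-1}>0.$$

*In particular, if $r\ge1$, then $\inf_{b,d}qv_{r-1}>0$.*

*Proof.* Pass to a subsequence along which $b/T$ and $\Phi_0,\dots,\Phi_N$ converge, and each $qv_k$ converges in $[0,\infty]$. Let $s$ be the number of $k<N$ for which $\lim qv_k>0$. By (5), $qv_0\ge\max_ty_t^2$, so $s\ge1$. Since $v_k$ is nonincreasing, the first claim holds. If $s=N$, the second is (A.3).

Suppose that $s<N$. Then $qv_s\to0$ and $v_s/v_{s-1}\to0$. Let $P=\lim\Phi_s$. Since $|y(z^t\Phi_s)|^2\le qv_s$ for $t<N-s$, we have $y\in V_P$.

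We show that $P$ is admissible. The functions $(G-g_b)/T$ converge uniformly to a nonzero, nonnegative trigonometric polynomial of degree at most $m$. Its zero set $\mathcal Z$ has at most $m$ points, and every neighborhood of $\mathcal Z$ eventually contains $E$. Suppose that $P$ had a zero $\zeta\notin\mathcal Z$. Then $\Phi_s$ would have a zero $\tilde\zeta\to\zeta$ that stays away from $E$, and Lemma A.1 would give

$$v_{s-1}\le\|\Phi_s/(z-\tilde\zeta)\|^2\lesssim v_s,$$

a contradiction. So $P$ is admissible and (A.6) applies.

Suppose now that $T\delta\,v_N/v_{s-1}\to0$ along a further subsequence. By Lemma A.1, both $F=\Phi_N$ and $F=\Phi_N'$ satisfy $\|F\|^2=o(v_{s-1})$. Write $F=Q\Phi_s+F_1$ with $\deg F_1<s$. The coefficients of $Q$ are bounded, so $\|F_1\|^2=o(v_{s-1})$. Expanding $F_1$ in $\Phi_0,\dots,\Phi_{s-1}$ gives

$$|F_1|_2^2\lesssim\|F_1\|^2/v_{s-1}\to0.$$

Hence $P$ divides both $\lim\Phi_N$ and its derivative. Each zero of $P$ is therefore a zero of $\lim\Phi_N$ of strictly larger multiplicity. By (A.6), $N\ge s+2K_P\ge s+2(N-s)>N$, which is impossible. This proves the second claim.

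The last assertion follows from $v_{r-1}\ge v_{s-1}$, together with continuity and positivity of $qv_{r-1}$ on compact parameter sets. □

## Appendix B - Lower Bounds

This appendix applies to any length $N$. Let $s\ge m$, with $s$ even if $m$ is even, and suppose that $k=N-s$ lies in $\{0,\dots,K\}$.

For $-1<\xi_1<\dots<\xi_K<1$, write $\xi_i=\cos\lambda_i$ and $\zeta_i=\exp(\sqrt{-1}\,\lambda_i)$. Let $\mathcal Z$ consist of the $\zeta_i$ and their conjugates, together with $-1$ if $m$ is odd. Thus $\mathcal Z$ has $m$ points.

Fix multiplicities $j_\zeta\in\{\lfloor s/m\rfloor,\lceil s/m\rceil\}$ that agree at conjugate points and sum to $s$. The parity assumption makes this possible, and $\sum_\zeta j_\zeta(j_\zeta-1)/2=S(s)$. Define

$$P_\xi(z)=\prod_{\zeta\in\mathcal Z}(z-\zeta)^{j_\zeta},\qquad\Theta(\xi,y)=\big(y(z^tP_\xi)\big)_{0\le t<k}.$$

Let $\mathcal U$ be the set of $y\ne0$ for which $\Theta(\cdot,y)$ has a zero where its derivative has rank $k$. If $k=0$, this is every $y\neq0$.

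**Lemma B.1.** *The set $\mathcal U$ is open and nonempty. For $y\in\mathcal U$ and large $R$ there is a set $B_R\subset\mathbb R^m$, of volume $\gtrsim R^{K+1-k/2}$, on which*

$$|b|\asymp R,\qquad L(b,d)\gtrsim R^{\{k-S(s)\}/2}\ \text{ for all }d,\qquad L^*(b,0)\gtrsim R^{\{k+1-S(s)\}/2}.$$

*In particular, uniformly in $d$,*

$$\int_{B_R}L\,\mathrm db\gtrsim R^{K+1-S(s)/2}.\tag{B.1}$$

*Proof. Step 1: the set $\mathcal U$.* Openness follows from the implicit function theorem. For $k\ge1$, fix $\xi$ and write $j_i=j_{\zeta_i}$. The polynomial $P_i=\partial P_\xi/\partial\xi_i$ vanishes to order exactly $j_i-1$ at $\zeta_i$, and to order $j_l$ at $\zeta_l$ for $l\ne i$. Define $y$ by its action on real polynomials:

$$y(F)=\sum_{i=1}^K\operatorname{Re}\frac{F^{(j_i-1)}(\zeta_i)}{P_i^{(j_i-1)}(\zeta_i)}.$$

Then $\Theta(\xi,y)=0$ and $\partial\Theta_t/\partial\xi_i=y(z^tP_i)=\cos(t\lambda_i)$. This matrix has rank $k$, because the $\xi_i$ are distinct and $k\le K$. So $y\in\mathcal U$.

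*Step 2: the set $B_R$.* Fix $y\in\mathcal U$, and restrict $\xi$ to a small closed box around a zero of $\Theta(\cdot,y)$ of full rank. In that box, the set where $|\Theta(\xi,y)|\le R^{-1/2}$ has volume $\gtrsim R^{-k/2}$. For $\xi$ in this set and $\tau\in[R,2R]$, put

$$\gamma(u)=-\tau(1+u)^{m-2K}\prod_{i=1}^K(u-\xi_i)^2+H(u).$$

Here $H$ is the polynomial of degree less than $m-K$ whose values at the $m-K$ distinct real parts of points of $\mathcal Z$ are

$$H(\operatorname{Re}\zeta)=(j_\zeta-\tfrac12)\log\tau+\eta_{\operatorname{Re}\zeta}.$$

One $\eta$ is fixed at zero and the others range over $[0,1]$. Let $B_R$ be the set of $b$ for which $g_b(\lambda)$ equals some such $\gamma(\cos\lambda)$ up to an additive constant. Clearly $|b|\asymp R$ on $B_R$.

The top $K+1$ coefficients of $\gamma$ do not involve $H$. They determine $\tau$ and then, triangularly, the coefficients of $\prod_i(u-\xi_i)$. Given $(\tau,\xi)$, the remaining nonconstant coefficients are an invertible affine function of the free $\eta$'s. Hence $(\tau,\xi,\eta)\mapsto b$ is injective with Jacobian $\asymp\tau^K$, and the volume bound follows.

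*Step 3: the likelihood on $B_R$.* Both $L$ and $L^*$ are unchanged when the spectral density is multiplied by a constant. We may therefore compute with $\gamma(\cos\lambda)$ in place of $g_b$.

Let $\zeta$ be the point of $\mathcal Z$ nearest to $e^{i\lambda}$, at distance $\theta$. The first term of $\gamma$ is comparable to $-\tau\theta^2$, and $H(\cos\lambda)=H(\operatorname{Re}\zeta)+O(\theta\log\tau)$. So, for positive constants $c$ and $C$,

$$-C\tau\theta^2-C\le\gamma(\cos\lambda)-(j_\zeta-\tfrac12)\log\tau\le-c\tau\theta^2+C.$$

The weight $w$ is bounded, and is bounded away from zero near $\mathcal Z$, uniformly in $d$. Taylor expansion of $F$ at each $\zeta$ gives the upper bound in

$$\|F\|^2\asymp\sum_{\zeta\in\mathcal Z}\sum_{l\ge0}\tau^{\,j_\zeta-1-l}|F^{(l)}(\zeta)|^2,\qquad\deg F\le N.\tag{B.2}$$

The lower bound follows from (A.1) on arcs of length $\tau^{-1/2}$. Each peak thus produces a geometric sequence of scales, as in the flat limit of kernel matrices (Barthelmé and Usevich 2021).

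Order the $s$ pairs $(\zeta,l)$ with $l<j_\zeta$ by decreasing exponent $j_\zeta-1-l$. For $0\le i<s$, apply (B.2) to the product of the factors $z-\zeta$ over the first $i$ pairs. This shows that $v_i\lesssim\tau^a$, where $a$ is the exponent of the next pair. For $i\ge s$ we have $v_i\le\|P_\xi\|^2\lesssim\tau^{-1}$. Therefore

$$|\Sigma_N(h)|\lesssim\tau^{S(s)-k}.\tag{B.3}$$

To bound $q$, let $\deg F<N$ and write $F=QP_\xi+F_1$, with $\deg F_1<s$ and $\deg Q<k$. Hermite interpolation and (B.2) give $|F_1|_2\lesssim\|F\|$. Since $N\le s+m$, the derivatives with $l\le j_\zeta$ determine $F$, so $|Q|_2\lesssim|F|_2\lesssim\tau^{1/2}\|F\|$. It follows that

$$|y(F)|\lesssim\{1+\tau^{1/2}|\Theta(\xi,y)|\}\|F\|\lesssim\|F\|.$$

Thus $q\lesssim1$ by (5). With (B.3), this gives the bound on $L$.

When $d=0$, formula (B.2) also holds for the norm defined by $f_0$, which corresponds to the weight $1$. In that norm $\iota=\max_{\deg F\le N}|F(1)|^2/\|F\|^2$. Taking $F=P_\xi$ gives $\iota\gtrsim\tau$, and (4) gives the bound on $L^*$. □

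## Appendix C - Proofs of the Main Results

The map $x\mapsto y$ is a linear surjection. Preimages of null sets are therefore null, and preimages of nonempty open sets are nonempty and open.

**Proof of Theorem 1(c) and Theorem 2(a).** Here $N>5m/2$. If $m$ is odd, then $r\ge2m+1$ and $S(r)\ge m+2$, so $\kappa\ge1/2$. If $m$ is even, then $r\ge2m+2$ and $S(r)\ge m+4$, so $\kappa\ge1$.

For $\varepsilon>0$, let

$$Y_\varepsilon=\{y:\ |y|\le1/\varepsilon,\ \inf_{b,d}qv_{r-1}\ge\varepsilon\}.$$

By Lemma A.4, these closed sets cover almost every $y$ as $\varepsilon\downarrow0$.

For fixed $(b,d)$, the change of variables $e_k=y(\Phi_k)$ has unit Jacobian. On $Y_\varepsilon$ the $e_k$ are bounded, and

$$q\gtrsim v_{r-1}^{-1}+\sum_{k=r}^{N-1}e_k^2/v_k,$$

with constants depending only on $\varepsilon$ and $n$. Integrate $e_r,\dots,e_{N-1}$ over the real line and the other $e_k$ over a bounded interval. The integral converges because $r\ge1$, and it gives

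$$\int_{Y_\varepsilon}L\,\mathrm dy\lesssim\Big(\prod_{k=0}^{N-1}v_k^{-1/2}\Big)\Big(\prod_{k=r}^{N-1}v_k^{1/2}\Big)v_{r-1}^{r/2}=\Lambda_r .$$

For $0\le\alpha<\kappa$, Lemma A.3(a) shows that $\int(1+|b|)^\alpha\Lambda_r\,\mathrm db$ is bounded uniformly in $d$. By Tonelli's theorem, $\iint(1+|b|)^\alpha L\,\mathrm db\,\mathrm d\Pi$ is finite for almost every $y\in Y_\varepsilon$. Let $\varepsilon\downarrow0$ and $\alpha\uparrow\kappa$ along sequences. □

**Proof of Theorem 1(a) and (b).** Take $s=2m$ in Lemma B.1. Since $S(2m)=m$, the exponent in (B.1) is positive. So the posterior is improper on $\mathcal U$ whenever $2m\le N\le2m+K=\lfloor5m/2\rfloor$.

For $N=2m$, the set $\mathcal U$ contains $y^\circ$. Hence $\int\Lambda_{2m}\,\mathrm db=\infty$ for every $d$. If $N\le2m$, then (7) gives $L\gtrsim\Lambda_N\ge\Lambda_{2m}$ for every $y$, which proves (a).

If $N\ge2m+1$ and $y$ is near $y^\circ$, then (7) gives $L\lesssim\Lambda_{2m+1}$. The posterior is then proper by Lemma A.3(b), which completes (b). □

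**Proof of Theorem 2(b) and (c).** Taking $s=r$ in (B.1) gives $\int_{B_R}|b|^\kappa L\,\mathrm db\gtrsim1$ for $y\in\mathcal U$. The sets $B_R$ leave every bounded set as $R\to\infty$, so (b) follows.

For (c), let $s$ be the even member of $\{N,N+1\}$. By (7), $L\gtrsim\Lambda_s$. Apply (B.1) to the vector $y^\circ$ of length $s$ to get

$$\int_{B_R}\Lambda_s\,\mathrm db\gtrsim R^{K+1-S(s)/2}\ge R^{K+1-S(n)/2},$$

and argue as before. □

**Proof of Theorem 3.** Since $h\le4f_0$, we have $\iota\le4\sum_{k=0}^N\Phi_k(1)^2/v_k\lesssim1/v_N$. By (4) and (5),

$$(L^*)^2\lesssim\prod_{k=0}^N(qv_k)^{-1}.$$

Let $y\notin\mathcal Y_0$. Along a subsequence supplied by Lemma A.4, this bound and (A.5) give

$$(L^*)^2=O\{\Lambda_s^2(T\delta)^{n-s}\}=O\{T^{\,n-s-S(s)}\delta^{\,n+S(N)}\}.$$

The function $s\mapsto n-s-S(s)$ is decreasing, and $s\ge r$. So every sequence with $T\to\infty$ has a subsequence on which $(L^*)^2T^{-2\omega}\delta^{-n-S(N)}$ is bounded. This proves the upper bound in (a). The lower bound is Lemma B.1 with $s=r$.

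For (b), suppose that $\omega<0$ and $y\notin\mathcal Y_0$. Then $L^*\to0$ as $|b|\to\infty$, uniformly in $d$. We claim that also $L^*\to0$ as $d\uparrow1/2$, uniformly for bounded $b$. By (4), it suffices to show that $\iota\to0$.

Otherwise there are polynomials of degree at most $N$ with $F(1)=1$ and $\int|F|^2f_0$ bounded, along a sequence with $d\uparrow1/2$ and $b$ bounded. Their coefficients are bounded, because $f_0$ is bounded below. Hence $|F|\ge1/2$ on a fixed neighborhood of frequency zero. The integral of $f_0$ over that neighborhood tends to infinity, a contradiction.

The positive continuous function $L^*$ therefore attains its maximum. If $n\ge2m+3$, then $r\ge m$. The inequalities $S(r)\ge r-m$ and $r\ge n-1-m/2$ then give $2\omega\le2m+2-n<0$.

The first assertion of (c) follows from (a). For the second, the models are nested, so it suffices to find an order $m'\le m$ whose values of $r$ and $\omega$ satisfy $r\ge m'$ and $\omega>0$.

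For $n=2$ and $n=4$, take $m'=n/2$. Then $r=m'$, and $2\omega$ equals $1$ and $2$ respectively. Otherwise take $m'=\lceil(n+1)/2\rceil$. If $m'\ge5$, then $r\ge2m'-3-\lfloor m'/2\rfloor\ge m'$. In the remaining cases $n=3,5,6,7$, formula (8) gives $r=m'$. Since $r\le n-m'/2\le2m'$, we have $S(r)=r-m'$, and so

$$2\omega=n+m'-2r\ge2m'-n>0.\qquad\square$$

**Proof of Proposition 1.** Take $T=|b|$ large, $\mu\in[0,1]$, $d\in[0,1/4]$ and $b_0+G-\delta\in[0,1]$. By the first bound of Lemma A.1 and $f_0\ge h/4$, the eigenvalues of $\Sigma_n(f)$ are bounded below by a positive constant. They are bounded above by a constant times $T^{2D+3}$. The likelihood is thus at least a negative power of $T$. The same is true of the Student $t$ prior density, since $|b_0|\lesssim T$. Hence, for some $C_1$ and all large $R$,

$$\mathbb P(|b|>R\mid x)\ge R^{-C_1}.$$

In $t$ sweeps, $b$ moves by at most the sum of the absolute values of $mt$ independent Gaussian proposal increments. By Markov's inequality for the exponential of that sum, the chain has $|b|>t^2$ with probability at most $\exp\{-t^2+O(t)\}$. The posterior gives this event probability at least $t^{-2C_1}$, and the proposition follows. □
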